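# Stable Computation of Primal-Dual Search Directions for Semidefinite Programming without the Schur Complement

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual interior-point methods for semidefinite programming usually obtain their search directions from a Schur complement. Gu's bounds on the backward error of this computation contain the product $\epsilon\rho$, where $\epsilon$ is the machine precision and $\rho$ grows like the reciprocal of the smallest eigenvalue of the iterate $(X,Z)$. We remove $\rho$ by computing the same directions differently, in working precision.

For the AHO direction we obtain backward error $O(\epsilon)$. For the Nesterov-Todd (NT) direction we obtain mixed forward-backward error $O(\epsilon)$, relative to the sizes of the solution and the right-hand side, by way of a backward stable algorithm for the NT scaling. The constants are polynomial in the dimensions. For normalized data, neither result assumes anything about rank, conditioning or centrality. The NT result extends to the HKM directions and the rest of the Todd-Toh-Tütüncü (TTT) family, provided the eigenvalues of $X$ and $Z$ are above round-off level. The constants then depend polynomially on a bound for the ratio of the extreme eigenvalues of $XZ$.

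For $m$ constraint matrices of order $n$ with $\mathrm{nz}$ nonzeros in all, a randomized version computes the NT direction to this accuracy, with high probability, in $\widetilde O(\min(m\,\mathrm{nz},\,mn^3)+m^3+n^3)$ flops. Under the proviso above, the same count holds for the TTT family when the ratio is bounded, and for the AHO direction when it is at most 2. We also show that, near the central path and for independent constraints, the TTT directions are no worse conditioned than the AHO direction, up to a constant.

## 1 Introduction

We consider the semidefinite program (SDP) and its dual,

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^*y+Z=C,\ Z\succeq0\}.$$

The matrices $C,X,Z,A_1,\dots,A_m$ belong to the space $\mathbf S^n$ of real symmetric matrices of order $n$, with inner product $C\bullet X=\mathrm{tr}(CX)$. The constraint map is $\mathcal AX=(A_k\bullet X)_{k=1}^m$, and its adjoint is $\mathcal A^*y=\sum_ky_kA_k$.

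### 1.1 Search Directions for the SDP

For nonsingular $P$, let $\mathbf H_P(M)$ be the symmetric part of $PMP^{-1}$. At an iterate $(X,Z,y)$, put $\mathcal E(T)=\mathbf H_P(TZ)$ and $\mathcal F(T)=\mathbf H_P(XT)$. The Monteiro-Zhang direction $d=(dX,dZ,dy)$ with target $\mu\ge0$ solves

$$\mathcal Jd=\mathcal R,\qquad \mathcal J=\begin{pmatrix}\mathcal E&\mathcal F&0\\0&\mathcal I&\mathcal A^*\\ \mathcal A&0&0\end{pmatrix},\qquad \mathcal R=\begin{pmatrix}r_c\\r_d\\r_p\end{pmatrix},\tag{1.1}$$

where $r_c=\mu I-\mathbf H_P(XZ)$, $r_d=C-Z-\mathcal A^*y$ and $r_p=b-\mathcal AX$. If $X,Z\succ0$, then $\mathcal E$ is invertible [31] and $\mathcal E(Z^{-1})=I$. Hence (1.1) is equivalent to

$$dX+\mathcal G\,dZ=H,\qquad dZ+\mathcal A^*dy=r_d,\qquad \mathcal A\,dX=r_p,\tag{1.2}$$

with $\mathcal G=\mathcal E^{-1}\mathcal F$ and $H=\mu Z^{-1}-X$. Corrector steps use other right-hand sides, so we allow these to be arbitrary.

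The choice $P=I$ gives the AHO direction [1]. The TTT family [31] consists of the directions for which $PXZP^{-1}$ is symmetric. Gu [14] showed that they are generated by

$$P=B\Sigma^{1/2}G^{-1},\qquad X=G\Sigma G^T,\qquad Z=G^{-T}\Sigma G^{-1},\tag{1.3}$$

where $B=\mathrm{diag}(\beta_i)$ and $\Sigma=\mathrm{diag}(\sigma_i)$ are positive. The NT direction [25] has $B=\Sigma^{-1/2}$. The two HKM directions [16, 21, 23] have $B=I$ and $B=\Sigma^{-1}$.

### 1.2 Computational Issues

Two quantities describe the iterate:

$$\rho=(\|X\|_2+\|Z\|_2)(\|X^{-1}\|_2+\|Z^{-1}\|_2),\qquad \kappa=\left(\frac{\lambda_{\max}(XZ)}{\lambda_{\min}(XZ)}\right)^{1/2}.$$

Path-following methods keep $\kappa$ under control, and $\kappa=1$ on the central path. By contrast, $\rho$ tends to infinity as the iterates converge.

The usual way to solve (1.1) is to form and factor the Schur complement $\mathcal{AGA}^*$. For dense data this takes on the order of $mn^3+m^2n^2+m^3$ flops, and for sparse data often far fewer [11]. Gu [14, (3.17) and Lemma 4.4] analyzed this procedure near a solution, for numerically nonsingular $\mathcal J$. He bounded the backward error in $\mathcal J$ by $O(\epsilon\rho)$ for the AHO direction. After a row scaling he obtained $O(\epsilon\rho)$ for the NT direction and one HKM direction, and $O(\epsilon\rho+\epsilon\kappa\sqrt\rho)$ for the whole TTT family. His analysis of a least squares formulation gave no better bound. He asked whether stability can be had without losing efficiency, and whether the AHO direction is really better conditioned than the others.

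Several remedies have been proposed since. Sturm [30] keeps the iterates in product form, and Doan, Kruk and Wolkowicz [9] use a Gauss-Newton direction. Toh [32] and Chiu and Zhang [5] reformulate the Newton equation so that it is well-conditioned under strict complementarity and a nondegeneracy or injectivity condition. Finite precision analyses of complete algorithms are available for second-order conic systems [7] and convex quadratic programs [26]. Kočvara [20] discusses how errors enter current SDP solvers, both in the NT scaling and in the Newton equation. We know of no published bound for the classical directions that is free of both $\rho$ and regularity assumptions at the cost of the Schur complement, in working precision.

Our tools come largely from randomized least squares. Sketched preconditioners are due to Rokhlin and Tygert [28]. They can be unstable [22]. Epperly, Meier and Nakatsukasa [10] and Xu and Lu [34] made them backward stable by refinement, and our two-stage iteration follows that idea. Its second stage uses the analysis of recursively updated residuals in Greenbaum [13]. Those least squares theorems allow normwise perturbations of the *scaled* constraint matrix, which is how $\rho$ arises in [14, §4.5], so they do not give our result.

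Regularization of the SDP Newton equation appears in [8], and is combined with sketched preconditioning for a dual barrier method in [35]. Song and Zhang [29] obtain much lower amortized costs for special short-step methods in exact arithmetic. Our concern is the accuracy and cost of one classical direction at a given iterate.

### 1.3 Main Results

All error bounds below are for normalized data and have constants polynomial in $m$ and $n$.

Our main result is Theorem 4.4. For any positive semidefinite $X$ and $Z$ and any $\mathcal A$, we solve the NT system (1.2) with mixed error $O(\epsilon)(\|\widehat d\|+\|H\|)$, at an iterate within $O(\epsilon)$ of $(X,Z)$. The map $\mathcal A$ is not perturbed, and the statement does not depend on a row scaling. A key step is an algorithm for the NT scaling that is backward stable for all inputs (Lemma 4.1).

If the eigenvalues of $X$ and $Z$ are above round-off level, the theorem also covers the TTT family, with constants polynomial in a bound for $\kappa$, and the AHO direction when $\kappa^2\le2$.

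The deterministic version has the cost of the dense Schur complement, up to logarithms. The randomized version succeeds with high probability and takes

$$\widetilde O\left(\min(m\,\mathrm{nz},\ mn^3)+m^3+n^3\right)\tag{1.4}$$

flops and $\widetilde O(m^2+n^2)$ words beyond the data. For directions other than NT, these counts assume bounded $\kappa$. For dense data, (1.4) replaces the term $mn^2\max(m,n)$ by $mn^2\min(m,n)+n^3$. For the max-cut relaxation, where $m=\mathrm{nz}=n$, it is $\widetilde O(n^3)$.

Two further results complete the comparison with [14]. Theorem 3.1 gives backward error $O(\epsilon)$ for the AHO direction at every iterate, however badly centered, at the order of cost of the dense Schur complement. Theorem 5.1 shows that, for $\mathcal A$ of rank $m$, all TTT directions have the same condition number up to a factor $6\kappa^4$. When $\kappa\le3/2$, this number is at most an absolute constant times $\|\mathcal J^{-1}\|$ for the AHO direction.

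In §2 we put the directions in a common form. We treat the AHO direction in §3, prove the main theorem in §4, and compare condition numbers in §5. Proofs of the technical lemmas are in the Appendix.

### 1.4 Notation and Conventions

On vectors, elements of $\mathbf S^n$ and tuples of these, $\|\cdot\|$ is the Euclidean (Frobenius) norm. On linear maps it is the induced norm. The spectral norm is $\|\cdot\|_2$, the entrywise product is $\odot$, and $\mathrm{nz}$ counts the nonzeros in $A_1,\dots,A_m$.

**Assumption 1.1** *$X,Z\succeq0$, $\|X\|_2\le1$, $\|Z\|_2\le1$ and $\|\mathcal A\|\le1$.*

The norm bounds can be arranged by scaling the problem. We make this assumption throughout §3 and §4.

Each arithmetic operation and square root has relative error at most $\epsilon$, and repeating an operation repeats its result. There is no overflow or underflow. Computed quantities are marked by $\mathbf{fl}$ or a hat. Only one triangle of a symmetric result is computed. We use the following standard facts [18].

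- A matrix product has error $O(\epsilon)$ times the product of the norms. A diagonal scaling has entrywise relative error $O(\epsilon)$.
- Triangular solves and Householder QR are normwise backward stable. So is Cholesky factorization, which succeeds if the smallest eigenvalue exceeds a certain $O(\epsilon)$ multiple of the norm.

As in [14], we take symmetric eigendecompositions and SVDs to be backward stable and to cost $O(n^3)$ flops. In all these factorizations, a computed orthogonal factor $U$ is within $O(\epsilon)$ of an exactly orthogonal factor $U^\dagger$ of the perturbed matrix.

In error bounds, $O(\alpha)$ is a quantity of norm at most $\alpha$ times a polynomial in $m$ and $n$. In Case T of §4 the polynomial may also involve the bound $\kappa_0$ introduced there. It never depends on anything else in the data. Our algorithms use a shift

$$\eta=K\epsilon,\qquad\text{and we write}\quad h=\eta^{-1/2},$$

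where $K\ge1$ is such a polynomial. *In lemmas and proofs the hidden polynomials do not depend on $K$.* Finitely many bounds of the form $O(\epsilon/\eta)$ occur, and we fix $K$ so large that each is as small as needed. In the theorems and the corollary we absorb $K$ and write $O(\epsilon)$ for $O(\eta)$. We assume that $1/\epsilon$ exceeds a sufficiently large polynomial of the same kind.

In flop and storage counts, $O$ has its usual meaning, and $\widetilde O$ hides powers of $\log(m+n)$ and $\log(1/\epsilon)$.

## 2 The Schur Complement and the Scaled Equation

### 2.1 The Schur Complement

No sharper analysis in our model can remove $\rho$ from the Schur complement approach. The familiar behavior of degenerate linear programs shows this. For $0<t<1$, take

$$A_1=\tfrac12\mathrm{diag}(1,1,0),\quad A_2=\tfrac12\mathrm{diag}(1,0,1),\quad X=\mathrm{diag}(1,t,t),\quad Z=\mathrm{diag}(t,1,1).$$

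Here $\kappa=1$ and $\rho=4/t$, and all the directions have

$$\mathcal{AGA}^*=\frac14\begin{pmatrix}t^{-1}+t&t^{-1}\\t^{-1}&t^{-1}+t\end{pmatrix}.$$

Let $H=r_d=0$ and $r_p=(1,-1)^T$. Suppose that rounding multiplies the two diagonal entries by $1+\epsilon$, and that all other operations are exact. Then $\widehat{dy}=c\,(1,-1)^T$ for some $c>0$, $\widehat{dZ}=-\frac c2\mathrm{diag}(0,1,-1)$ and $\widehat{dX}=-t\,\widehat{dZ}$. So $\|\widehat d\|^2\le3c^2$, and

$$\|r_p-\mathcal A\,\widehat{dX}\|=\frac\epsilon4(t^{-1}+t)\sqrt2\,c\ \ge\ \frac{\epsilon\rho}{20}\,\|\widehat d\|.$$

### 2.2 A Common Form for the Directions

Let $X,Z\succ0$, and let $W\succ0$ be the NT scaling matrix, defined by $WZW=X$. In an orthonormal eigenbasis of $W$ we have $W=D^2=\mathrm{diag}(w_i)$ and

$$X=DVD,\qquad Z=D^{-1}VD^{-1},\qquad V\succ0.\tag{2.1}$$

Since $XZ$ is similar to $V^2$, the condition number of $V$ is $\kappa$. Put $\mathcal D(T)=DTD$. We call a linear map $\mathcal N$ on $\mathbf S^n$ *$\gamma$-admissible* if

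$$\|\mathcal N\|\le\gamma\qquad\text{and}\qquad T\bullet\mathcal NT\ge\|T\|^2/\gamma\quad\text{for all }T.$$

Near the central path the AHO equation is a small perturbation of the NT equation; estimates of this kind go back to Monteiro [24]. We need the following version.

**Lemma 2.1** *Assume (2.1). Then $\mathcal G=\mathcal{DND}$, where*

1. *$\mathcal N=\mathcal I$ for the NT direction;*
2. *$\mathcal N$ is self-adjoint and $\kappa$-admissible for every TTT direction;*
3. *$\mathcal N$ is $5$-admissible for the AHO direction, if $\kappa\le3/2$.*

**Proof.** The matrix $G$ in (1.3) satisfies $GG^T=W$. So $G=DU$ with $U$ orthogonal and $V=U\Sigma U^T$. Put $u=G^{-1}dX\,G^{-T}$ and $t=G^TdZ\,G$. Then

$$P(dX\,Z+X\,dZ)P^{-1}=B\Sigma^{1/2}(u\Sigma+\Sigma t)\Sigma^{-1/2}B^{-1}.$$

The symmetric part vanishes exactly when $u=-\nu\odot t$, where

$$\nu_{ij}=\frac{\beta_i^2\sigma_i^2+\beta_j^2\sigma_j^2}{\sigma_i\sigma_j(\beta_i^2+\beta_j^2)}.\qquad\text{Thus}\quad\mathcal N(T)=U\big(\nu\odot(U^TTU)\big)U^T.\tag{2.2}$$

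Each $\nu_{ij}$ is a convex combination of $\sigma_i/\sigma_j$ and $\sigma_j/\sigma_i$, and equals $1$ when $B=\Sigma^{-1/2}$. This proves parts 1 and 2.

For part 3, define $\mathcal T(Y)_{ij}=(w_iY_{ij}+w_jY_{ji})/(w_i+w_j)$. This map fixes symmetric matrices and has norm at most $\sqrt2$. Substitute $dX=\mathcal Du$ and $dZ=\mathcal D^{-1}t$ in $\mathcal E\,dX+\mathcal F\,dZ=0$, and multiply entry $(i,j)$ by $2\sqrt{w_iw_j}/(w_i+w_j)$. The result is $\mathcal T(uV)+\mathcal T(Vt)=0$.

Write $V=\bar\sigma(I+\Delta)$, where $\bar\sigma$ is the mean of the extreme eigenvalues of $V$. Then $\|\Delta\|_2\le1/5$, and

$$\mathcal N=(\mathcal I+\mathcal T_1)^{-1}(\mathcal I+\mathcal T_2),\qquad\mathcal T_1u=\mathcal T(u\Delta),\quad\mathcal T_2t=\mathcal T(\Delta t).\tag{2.3}$$

Both $\mathcal T_1$ and $\mathcal T_2$ have norm at most $\sqrt2/5<2/7$. Hence $\|\mathcal N-\mathcal I\|\le4/5$. ∎

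### 2.3 Embeddings

A linear map $\mathcal S$ *embeds* a subspace if $\frac34\|u\|\le\|\mathcal Su\|\le\frac54\|u\|$ for every $u$ in it. We use three choices.

- **E0.** The identity.
- **E1.** A sparse random sign matrix. Cohen [6] proved that such a matrix, with $O(j\log(j/\delta))$ rows and $O(\log(j/\delta))$ nonzeros in each unit column, embeds a fixed subspace of dimension at most $j$ with probability at least $1-\delta$.
- **E2.** The map $T\mapsto k^{-1/2}(u_j^TTv_j)_{j=1}^k$ on $\mathbf S^n$, where the entries of all $u_j,v_j\in\mathbf R^n$ are independent random signs.

**Lemma 2.2** *With $\widetilde O(m)$ rows, each of E1 and E2 embeds a fixed subspace of dimension at most $m+1$ with probability at least $1-(m+n)^{-10}$.*

For E1 this is the result just quoted. Bounds of this type for E2 are also known; see Beretta and Musco [3]. We include a short proof in Appendix A.

## 3 Analysis of the AHO Direction

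### 3.1 The Method

In this section $P=I$. The system (1.1) is then a bordered system whose leading block is easy to invert but ill-conditioned. Stable methods for related systems are studied in [4, 12, 15], and the use of a triangular factor without its orthogonal partner in [2]. The version below keeps the sparsity of $\mathcal A$ and does not need $\mathcal J$ to be nonsingular. It looks for an approximate null vector of $(\mathcal J,\,-\mathcal R)$.

Let $\mathcal R\ne0$ be scaled so that $1/4\le\|\mathcal R\|\le1$. Compute an eigendecomposition of $Z$, and raise every eigenvalue below $\eta$ to $\eta$. With the exactly orthogonal factor, this defines $Z^\dagger=Z+O(\eta)$ with $Z^\dagger\succeq\eta I$. Let $\mathcal E^\dagger$ be the corresponding operator.

For $v=(dy,\tau)\in\mathbf R^{m+1}$, define $\mathcal Vv=(dX,dZ,dy,\tau)$ by

$$dZ=\tau r_d-\mathcal A^*dy,\qquad dX=(\mathcal E^\dagger)^{-1}(\tau r_c-\mathcal F\,dZ).$$

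The inverse is applied by rotating to the eigenbasis, dividing entrywise, and rotating back.

**Algorithm 3.1 AHO Direction**

1. Form $\mathcal{SV}$ column by column, with $\mathcal S$ of type E0 or E1. Compute its triangular QR factor $R$.
2. For $j=1,\dots,m+1$, solve $Rv_j=e_j$ and compute $u_j=\mathcal Vv_j=(dX_j,dZ_j,dy_j,\tau_j)$.
3. Form the $m\times(m+1)$ matrix $N$ with columns $\mathcal A\,dX_j-\tau_jr_p$. Let $a$ be the last column of the full orthogonal QR factor of $N^T$.
4. Compute $(d,\tau)=\sum_ja_ju_j$. If $|\tau|<\epsilon$, set $\tau=\epsilon$. Return $\widehat d=d/\tau$.

The vectors $u_j$ need not be stored, since Step 4 can recompute them.

### 3.2 Error Analysis

**Theorem 3.1** *Under Assumption 1.1, if $\mathcal S$ embeds the range of $\mathcal V$, then*

$$(\mathcal J+\delta\mathcal J)\,\widehat d=\mathcal R,\qquad\|\delta\mathcal J\|=O(\epsilon).$$

*With E0 the cost is $O(mn^3+m^2n^2+m^3)$ flops. With E1 it is $\widetilde O(mn^3+m\,\mathrm{nz}+m^3)$ flops and $\widetilde O(m^2+n^2)$ words beyond the data.*

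**Proof.** In one evaluation of $\mathcal Vv$, the error in $dZ$ is $O(\epsilon)\|v\|$. Charge all errors up to and including the entrywise division to the right-hand side of the Lyapunov equation, as in [14, Lemma 3.1]. Then

$$\widehat{dX}=(\mathcal E^\dagger)^{-1}\big(\tau r_c-\mathcal F\,dZ+O(\epsilon)\|v\|\big)+O(\epsilon)\|\widehat{dX}\|.$$

Since $\|(\mathcal E^\dagger)^{-1}\|\le1/\eta$, this has two consequences:

(i) $\mathbf{fl}(\mathcal Vv)=\mathcal Vv+O(\epsilon/\eta)\|v\|$;

(ii) the first two block rows of $(\mathcal J,-\mathcal R)\,\mathbf{fl}(\mathcal Vv)$ are $O(\eta)\|\mathbf{fl}(\mathcal Vv)\|$.

We have $\|\mathcal Vv\|\ge\|v\|$ and $\|\mathcal V\|=O(1/\eta)$. By (i), $R$ is the exact triangular factor of $\mathcal{SV}+O(\epsilon/\eta)$. Therefore

$$\tfrac12\|\mathcal Vv\|\le\|Rv\|\le2\|\mathcal Vv\|\quad\text{for all }v.$$

In particular, $\|R^{-1}\|_2\le2$ and $\|R\|_2=O(1/\eta)$. The computed $v_j$ thus satisfy $\|v_j\|\le3$ and $Rv_j=e_j+O(\epsilon/\eta)$. By (i) again, the matrix of computed $u_j$ equals $\mathcal VR^{-1}+O(\epsilon/\eta)$. Its singular values lie in $[1/3,3]$.

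Backward stability of QR gives $\|a\|=1+O(\epsilon)$ and $Na=O(\epsilon)$. With (ii), we find that the pair in Step 4 satisfies

$$\|(d,\tau)\|\ge\tfrac14,\qquad\mathcal Jd-\tau\mathcal R=O(\eta).$$

Resetting $\tau$ preserves both relations. Dividing by $\tau$ gives $\mathcal J\widehat d-\mathcal R=O(\eta)(\|\widehat d\|+1)$. Since $\|\mathcal R\|\ge1/4$ and $\|\mathcal J\|\le2$, this forces $\|\widehat d\|\ge1/16$. Now take $\delta\mathcal J=(\mathcal R-\mathcal J\widehat d)\,\widehat d^{\,T}/\|\widehat d\|^2$.

The algorithm evaluates $\mathcal V$ at most $3(m+1)$ times, at $O(n^3+\mathrm{nz}+m)$ flops each. Forming $N$ costs no more. The first QR factorization costs $O(m^2(n^2+m))$ with E0. With E1, sketching and factoring cost $\widetilde O(mn^2+m^3)$. The rest is $O(m^3+mn^2)$. ∎

## 4 Analysis of the TTT Directions

### 4.1 The NT Scaling

We first compute the form (2.1) for a nearby pair. The matrix $W$ is the geometric mean of $X$ and $Z^{-1}$; see Iannazzo [19] for algorithms. Both $W$ and $W^{-1}$ may be large, so we compute the bounded matrix $(I+W)^{-1}$ instead.

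Step 1 below is the usual one [31]. Step 3 symmetrizes in a singular vector basis, as is done for the symmetric Procrustes problem [17]. Of each pair of entries, it keeps the one with the larger divisor.

**Algorithm 4.1 NT Scaling**

1. Compute Cholesky factorizations $X+\eta I=L_XL_X^T$ and $Z+\eta I=L_ZL_Z^T$, and the SVD $L_Z^TL_X=U_1\Sigma_1U_2^T$. Put $G_Z=L_ZU_1$ and $G_X=L_XU_2$.
2. Compute the SVD $G_X+G_Z=U_3\Gamma U_4^T$, with $\Gamma_{11}\ge\dots\ge\Gamma_{nn}$. Put $M=U_3^TG_ZU_4$.
3. Set $F_{ij}=F_{ji}=M_{ij}/\Gamma_{jj}$ for $i\ge j$.
4. Compute the eigendecomposition $F=Y\Phi Y^T$, and put $Q=U_3Y$.

In exact arithmetic, $F=U_3^T(I+W)^{-1}U_3$ for the shifted pair. From the *computed* $\Phi$, $\Gamma$ and $Y$, define exactly

$$D=(\Phi^{-1}-I)^{1/2},\qquad T_0=\Gamma^{-1}Y\big(\Phi(I-\Phi)\big)^{-1/2},\qquad V=(T_0^TT_0)^{-1}.\tag{4.1}$$

The entries of $D$ and $T_0$ can be evaluated with relative error $O(\epsilon)$, using $D_{ii}^2=(1-\Phi_{ii})/\Phi_{ii}$.

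**Lemma 4.1** *Under Assumption 1.1, Algorithm 4.1 runs to completion in $O(n^3)$ flops, and $0\prec\Phi\prec I$. There is an orthogonal $Q^\dagger=Q+O(\epsilon)$ such that*

$$\begin{aligned}X^\dagger&:=Q^\dagger DVD\,(Q^\dagger)^T=X+\eta I+O(\epsilon),\\ Z^\dagger&:=Q^\dagger D^{-1}VD^{-1}(Q^\dagger)^T=Z+\eta I+O(\epsilon).\end{aligned}\tag{4.2}$$

*Moreover, $\|\mathcal D\|\le2h$ and $\|\mathcal D^{-1}\|\le2h$.*

The proof is in Appendix B. The lemma says that $Q^\dagger D^2(Q^\dagger)^T$ is the exact NT scaling of a pair within $O(\eta)$ of $(X,Z)$, whatever the values of $\rho$ and $\kappa$.

We treat three cases together.

- **Case N.** The NT direction, with no further assumption. Put $\kappa_0=\gamma=1$.
- **Case T.** Any TTT direction. We assume a known bound $\kappa\le\kappa_0$, and $X,Z\succeq40\eta I$. The $\beta_i$ are given numbers, or functions of $\Sigma$ that can be evaluated with relative error $O(\epsilon)$, as for the HKM directions. Put $\gamma=2\kappa_0$.
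- **Case A.** The AHO direction. We assume $\kappa\le\kappa_0=\sqrt2$ and $X,Z\succeq40\eta I$. Put $\gamma=5$.

If $\|X\|_2+\|Z\|_2$ is of order one, the eigenvalue condition fails only when $\epsilon\rho$ is at least of order $1/K$. Up to polynomial factors, that is where the bounds of [14] cease to say anything.

**Lemma 4.2** *In each case, after a possible change of $V$, the matrices defined on the left of (4.2) have the following properties.*

1. *They are positive definite, $X^\dagger=X+O(\eta)$, $Z^\dagger=Z+O(\eta)$, and $Z^\dagger\succeq(Z+\eta I)/2$.*
2. *The map $\mathcal N$ of the chosen direction at $(X^\dagger,Z^\dagger)$ is $\gamma$-admissible. It can be applied to any $T$ with error $O(\epsilon)\|T\|$ in $\widetilde O(n^3)$ flops.*
3. *$(Z^\dagger)^{-1}$ can be computed with error $O(\epsilon)\|(Z^\dagger)^{-1}\|$ in $O(n^3)$ flops.*

This lemma is also proved in Appendix B.

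### 4.2 The Method

We work in the basis $Q^\dagger$, where $\mathcal G=\mathcal{DND}$. Except in Steps 1 and 5 of the algorithm and in the final statements, $\mathcal A$ now denotes the map $T\mapsto\mathcal A(Q^\dagger T(Q^\dagger)^T)$. It is never formed. It and its adjoint are applied through $Q$, with error $O(\epsilon)$ times the norm of the argument.

Subtracting $H$ from $dX$ makes the first equation of (1.2) homogeneous. Its solutions form the subspace

$$\mathbf L=\{(x,z,v):x+\mathcal Gz=0\},\quad\text{parameterized by}\quad\mathcal L(t,v)=(-\mathcal{DN}t,\ \mathcal D^{-1}t,\ v).$$

We regularize the other two equations to $\mathcal K(x,z,v)=r$, where

$$\mathcal K(x,z,v)=(z+\mathcal A^*v,\ \mathcal Ax+\eta v),\qquad\|\mathcal K\|\le2.$$

Given a triangular matrix $R$, an approximate inverse of $\mathcal{KL}$ is $\mathcal P(p,q)=(t,v)$, where

$$v=\omega R^{-1}R^{-T}(q+\mathcal{ADND}p),\qquad t=\mathcal D(p-\mathcal A^*v).\tag{4.3}$$

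All products are evaluated from right to left. In Cases N and T, put $\omega=(4\gamma)^{-1}$ and $\theta=(4\gamma)^{-2}$. In Case A, put $\omega=(4\gamma)^{-3}$ and $\theta=(4\gamma)^{-4}/2$. Let $\ell=\lceil(2/\theta)\ln(1/\epsilon)\rceil$.

**Algorithm 4.2 Search Direction**

1. Run Algorithm 4.1, prepare $\mathcal N$, and form $r=(Q^Tr_dQ,\ r_p-\mathcal AH)$.
2. Compute the triangular QR factor $R$ of $\begin{pmatrix}\mathcal{SDA}^*\\ \sqrt\eta\,I\end{pmatrix}$, with $\mathcal S$ of type E0, E1 or E2.
3. Put $\xi_0=0$. For $k=0,\dots,\ell-1$, compute $\xi_{k+1}=\xi_k+\mathcal P(r-\mathcal{KL}\xi_k)$.
4. Put $c_0=\mathcal L\xi_\ell$ and $g_1=r-\mathcal Kc_0$. For $j=1,\dots,\ell$, compute $c_j=\mathcal{LP}g_j$ and $g_{j+1}=g_j-\mathcal Kc_j$.
5. Sum $c=(x,z,v)=c_0+(c_1+(\dots+c_\ell))$. Return $\widehat d=(H+QxQ^T,\ QzQ^T,\ v)$.

Steps 3 and 4 are the same iteration in exact arithmetic, but they play different roles in finite precision. Step 3 recomputes the residual, so it forgets the errors made while its iterates are large. It stops making progress before the Euclidean residual is small. From that point all corrections are smaller than the solution, and Step 4 can safely update the residual recursively.

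### 4.3 Preliminary Analysis

Assume that $\mathcal S$ embeds the range of $\mathcal{DA}^*$. With E0 or E1, column $i$ of $\mathcal{SDA}^*$ is computed by applying $\mathcal S$ to $DQ^TA_iQD$. With E2, entry $(j,i)$ is computed as

$$k^{-1/2}\,(QDu_j)^TA_i\,(QDv_j),\tag{4.4}$$

which uses only the nonzeros of $A_i$. In every case the errors in forming and factoring the matrix of Step 2 are $O(\epsilon h)$.

Put $\|v\|_0^2=\|\mathcal{DA}^*v\|^2+\eta\|v\|^2$. Since $\epsilon h\|v\|\le(\epsilon/\eta)\|v\|_0$, the computed $R$ satisfies

$$\tfrac12\|v\|_0\le\|Rv\|\le2\|v\|_0\quad\text{for all }v.\tag{4.5}$$

We measure $\xi=(t,v)$ and $r=(p,q)$ in the norms

$$|\xi|=\|t\|+\|Rv\|,\qquad|r|_*=\|\mathcal Dp\|+\|R^{-T}(q+\mathcal{AG}p)\|.$$

The next lemma collects what we need about one iteration. We defer its proof to Appendix B.

**Lemma 4.3** *Assume (4.5). For all $\xi=(t,v)$ and $r$:*

(a) *$|r|_*=O(h)\|r\|$, $\ \|r\|=O(h)|r|_*$, $\ \|\mathcal L\xi\|=O(h)|\xi|$, and $\|t\|=O(\|\mathcal L\xi\|)$.*

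(b) *$|\mathcal Pr|=O(|r|_*)$ and $|r-\mathcal{KLP}r|_*\le(1-\theta)|r|_*$. The map $\mathcal{KL}$ is invertible, with $|\mathcal{KL}\xi|_*=O(|\xi|)$ and $|\xi|=O(|\mathcal{KL}\xi|_*)$.*

(c) *$|\mathbf{fl}(\mathcal Pr)-\mathcal Pr|=O(\epsilon/\eta)|r|_*$.*

(d) *The vector $\widehat c=\mathbf{fl}(\mathcal L\xi)$ satisfies*

$$\|\widehat c-\mathcal L\xi\|=O(\epsilon h)\|t\|,\qquad|\mathcal K(\widehat c-\mathcal L\xi)|_*=O(\epsilon)\|t\|,\qquad\mathrm{dist}(\widehat c,\mathbf L)=O(\epsilon)\|t\|.$$

Part (d) is the reason for using the NT scaling for every direction. The error in $\widehat c$ may be far larger than $\epsilon\|\widehat c\|$, but it lies almost entirely along $\mathbf L$.

### 4.4 Error Analysis

**Theorem 4.4** *Let Assumption 1.1 hold, let one of Cases N, T and A apply, and let $\mathcal S$ embed the range of $\mathcal{DA}^*$. The last condition always holds for E0, and holds with probability at least $1-(m+n)^{-10}$ for E1 and E2.*

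*There are positive definite $X^\dagger=X+O(\epsilon)$ and $Z^\dagger=Z+O(\epsilon)$ with the following property. Let $\mathcal G^\dagger$ be the operator of the chosen direction at $(X^\dagger,Z^\dagger)$. For every right-hand side $(H,r_d,r_p)$, with $\widehat d$ the output of Algorithm 4.2, there is a triple $d^\dagger=(dX^\dagger,dZ^\dagger,dy^\dagger)$ such that*

$$dX^\dagger+\mathcal G^\dagger dZ^\dagger=H$$

*exactly, and*

$$\|\widehat d-d^\dagger\|+\|dZ^\dagger+\mathcal A^*dy^\dagger-r_d\|+\|\mathcal A\,dX^\dagger-r_p\|=O(\epsilon)\big(\|\widehat d\|+\|H\|\big).\tag{4.6}$$

*Step 2 costs $O(mn^3+m^2n^2+m^3)$ flops with E0, $\widetilde O(mn^3+m^3)$ with E1, and $\widetilde O(m\,\mathrm{nz}+mn^2+m^3)$ with E2. The other steps cost $\widetilde O(\kappa_0^2(n^3+\mathrm{nz}+m^2))$. For bounded $\kappa_0$, the cheaper of E1 and E2 gives the total (1.4), with $\widetilde O(m^2+n^2)$ words beyond the data.*

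**Proof.** Take $X^\dagger$ and $Z^\dagger$ from Lemma 4.2. Below, $r,\xi_k,c_j,g_j$ and $c$ are the computed quantities. By Lemma 4.3(b), there is a unique $c_*\in\mathbf L$ with $\mathcal Kc_*=r$. Put $\alpha=\|c_*\|$, so that $\|r\|\le2\alpha$.

*Step 3.* Let $s_k=r-\mathcal{KL}\xi_k$ be the exact residual, and $\widehat s_k$ the computed one. Parts (a) and (b) give

$$\|\mathcal L\xi_k-c_*\|=O(h)|s_k|_*.\tag{4.7}$$

Applying $\mathcal K$ and subtracting commit a Euclidean error $O(\epsilon)(\|r\|+\|\mathbf{fl}(\mathcal L\xi_k)\|)$. By (a), (d) and (4.7),

$$|\widehat s_k-s_k|_*=O(\epsilon h)(\alpha+\|\mathcal L\xi_k\|)=O(\epsilon h)\alpha+O(\epsilon/\eta)|s_k|_*.\tag{4.8}$$

Write $\xi_{k+1}=\xi_k+\mathbf{fl}(\mathcal P\widehat s_k)+f_k$. Each entry of $f_k$ is at most $2\epsilon$ times the corresponding entry of $\xi_{k+1}=(t_{k+1},v_{k+1})$ in magnitude. Since $\|R\|_2=O(h)$ by (4.5),

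$$|f_k|=O(\epsilon)(\|t_{k+1}\|+h\|v_{k+1}\|)=O(\epsilon h)\|\mathcal L\xi_{k+1}\|=O(\epsilon h)\alpha+O(\epsilon/\eta)|s_{k+1}|_*.$$

We have the identity

$$s_{k+1}=(s_k-\widehat s_k)+(\widehat s_k-\mathcal{KLP}\widehat s_k)-\mathcal{KL}\big(\mathbf{fl}(\mathcal P\widehat s_k)-\mathcal P\widehat s_k+f_k\big).$$

With (b) and (c), it gives

$$|s_{k+1}|_*\le(1-\theta)|s_k|_*+O(\epsilon/\eta)(|s_k|_*+|s_{k+1}|_*)+O(\epsilon h)\alpha.$$

By the choice of $K$, it follows that $|s_{k+1}|_*\le(1-\theta/2)|s_k|_*+O(\epsilon h)\alpha$. Now $|s_0|_*=O(h)\alpha$, $(1-\theta/2)^\ell\le\epsilon$, and $1/\theta$ is polynomial in $\kappa_0$. Hence $|s_\ell|_*=O(\epsilon h)\alpha$. From (4.7), (4.8) and (d),

$$|g_1|_*=O(\epsilon h)\alpha,\qquad\|c_0-c_*\|=O(\epsilon/\eta)\alpha,\qquad\mathrm{dist}(c_0,\mathbf L)=O(\epsilon)\alpha.\tag{4.9}$$

*Step 4.* Put $g_0=r$, and write $g_{j+1}=g_j-\mathcal Kc_j+e_j$ for $0\le j\le\ell$. Then

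$$\|e_j\|=O(\epsilon)(\|g_j\|+\|c_j\|),$$

and in particular $\|e_0\|=O(\epsilon)\alpha$. For $j\ge1$, Lemma 4.3 gives

$$\begin{gathered}\|g_j\|+\|c_j\|=O(h)|g_j|_*,\qquad\mathrm{dist}(c_j,\mathbf L)=O(\epsilon)|g_j|_*,\\ |\mathcal Kc_j-\mathcal{KLP}g_j|_*+|e_j|_*=O(\epsilon/\eta)|g_j|_*.\end{gathered}$$

Therefore $|g_{j+1}|_*\le(1-\theta/2)|g_j|_*$. With (4.9),

$$\|g_j\|+\|c_j\|=O(\epsilon/\eta)\,(1-\theta/2)^{j-1}\alpha\quad(1\le j\le\ell),\qquad\|g_{\ell+1}\|=O(\epsilon)\alpha.\tag{4.10}$$

The recurrence telescopes, and summing the geometric series yields

$$r-\mathcal K\sum_{j=0}^\ell c_j=g_{\ell+1}-\sum_{j=0}^\ell e_j=O(\epsilon)\alpha,\qquad\mathrm{dist}\Big(\sum_{j=0}^\ell c_j,\ \mathbf L\Big)=O(\epsilon)\alpha.$$

*Step 5.* The term $c_j$ takes part in at most $j+1$ additions, and $(\ell+1)\epsilon\le1/2$. So the summation error is $O(\epsilon)\sum_j(j+1)\|c_j\|=O(\epsilon)\alpha$. By (4.9) and (4.10), $\|c-c_*\|\le\alpha/2$.

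Let $c^\dagger=(x^\dagger,z^\dagger,v^\dagger)$ be the point of $\mathbf L$ nearest to $c$. Both $c-c^\dagger$ and $r-\mathcal Kc^\dagger$ are $O(\epsilon)\alpha$. Dropping the term $\eta v^\dagger$ from $\mathcal Kc^\dagger$ changes the latter by $O(\eta)\alpha$. Define

$$d^\dagger=\big(H+Q^\dagger x^\dagger(Q^\dagger)^T,\ \ Q^\dagger z^\dagger(Q^\dagger)^T,\ \ v^\dagger\big).$$

It satisfies the first equation exactly. The remaining rounding errors, in forming $r$ and $\widehat d$, are $O(\epsilon)(\alpha+\|H\|+\|r_d\|+\|r_p\|)$. Since $\|r\|\le2\alpha$, we have $\|r_d\|+\|r_p\|=O(\alpha+\|H\|)$. Also $\alpha\le2\|c\|=O(\|\widehat d\|+\|H\|)$. This proves (4.6).

*Cost.* With E0 or E1, each of the $m$ columns in Step 2 costs $O(n^3)$ before sketching. With E2, each of the $\widetilde O(m)$ rows (4.4) costs $O(n^2+\mathrm{nz}+m)$. The QR factorization costs $O(m^2)$ per row. Each of the $2\ell=\widetilde O(\kappa_0^2)$ iterations costs $\widetilde O(n^3+\mathrm{nz}+m^2)$. The total (1.4) follows from $\mathrm{nz}\le mn^2\le m^3+n^3$. Storage is dominated by the sketch and the vectors $c_j$. ∎

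The theorem needs no row scaling of the kind used in [14]. If the first equation is multiplied by any matrix $\mathcal B$, the residual of $\widehat d$ in it is at most $\|(\mathcal B,\ \mathcal{BG}^\dagger)\|\,\|\widehat d-d^\dagger\|$. So the bound holds for all row scalings at once.

We now include the errors made in forming the right-hand side.

**Corollary 4.5** *In Theorem 4.4, let $H$, $r_d$ and $r_p$ be the computed values of $\mu(Z^\dagger)^{-1}-X$, $\ C-Z-\mathcal A^*y$ and $b-\mathcal AX$. Put*

$$\zeta=1+\|y\|+\|\widehat d\|+\mu\|(Z+\eta I)^{-1}\|_2.$$

*Then $\widehat d$ is within $O(\epsilon)\zeta$ of an exact search direction of the chosen type, with target $\mu$, at $(X^\dagger,Z^\dagger,y)$, for an SDP with the same $\mathcal A$ and with $b$ and $C$ changed by $O(\epsilon)\zeta$.*

**Proof.** By Lemma 4.2, $H=\mu(Z^\dagger)^{-1}-X^\dagger+O(\eta)\zeta$ and $\|H\|=O(\zeta)$. Subtract this error from $dX^\dagger$, and put

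$$b^\dagger=\mathcal A(X^\dagger+dX^\dagger),\qquad C^\dagger=Z^\dagger+dZ^\dagger+\mathcal A^*(y+dy^\dagger).$$

Then (1.2) holds exactly for the new data. By (4.6), $r_d$ and $r_p$ are $O(\zeta)$. Hence so are $b$ and $C$, and the errors in forming $r_d$ and $r_p$ are $O(\epsilon)\zeta$. The bounds on $b^\dagger-b$ and $C^\dagger-C$ now follow from (4.6). ∎

For the usual targets $\mu\le X\bullet Z/n$, the last term of $\zeta$ is at most $\kappa^2$, because $\lambda_{\min}(Z)\ge\lambda_{\min}(XZ)$.

## 5 Conditioning of the Search Directions

In the experiments of [14], the row-scaled matrices of the NT and HKM directions are often far worse conditioned than the AHO matrix. Theorem 4.4 lets us replace those condition numbers by one that does not depend on how the equation is written.

Let $\mathcal A$ have rank $m$, and let $\mathcal G=\mathcal{DND}$ with $\mathcal N$ admissible. Then $\mathcal{AGA}^*$ is nonsingular, so (1.2) has a unique solution. Let $\chi(\mathcal G)$ be the norm of the map $(r_d,r_p)\mapsto(dX,dy)$ for $H=0$. If $d$ solves (1.2) exactly with the operator $\mathcal G^\dagger$, then (4.6) gives

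$$\|\widehat d-d\|=O(\epsilon)\big(1+\chi(\mathcal G^\dagger)\big)\big(\|\widehat d\|+\|H\|\big).$$

**Theorem 5.1** *Let $\mathcal A$ have rank $m$ and $X,Z\succ0$. Any two TTT operators at $(X,Z)$ satisfy*

$$\chi(\mathcal G')\le6\kappa^4\,\chi(\mathcal G).$$

*If $\kappa\le3/2$, every TTT operator satisfies $\chi(\mathcal G')\le6\cdot5^4\,\|\mathcal J^{-1}\|$, where $\mathcal J$ is the AHO matrix (1.1).*

**Proof.** The AHO operator has $\chi\le\|\mathcal J^{-1}\|$. By Lemma 2.1, it is therefore enough to prove $\chi(\mathcal G')\le6\gamma^4\chi(\mathcal G)$ whenever $\mathcal N$ and $\mathcal N'$ are $\gamma$-admissible. Write $\chi=\chi(\mathcal G)$.

Let $(x',z',v')$ solve (1.2) for $\mathcal G'$, with $H=0$ and a unit right-hand side $(p',q')$. Put $a=\|(x',v')\|$, which we may assume positive. Let $(x,z,v)$ solve (1.2) for $\mathcal G$, with $H=0$ and $(p,q)=(x',-v')/a$. The feasibility equations give

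$$x\bullet z'=x\bullet p'-q^Tv',$$

and the same identity holds for every pairing of the two solutions. Put $t=\mathcal Dz$ and $t'=\mathcal Dz'$. Pairing each solution with itself gives

$$\|t\|^2\le\gamma\,|x\bullet z|\le\gamma\chi,\qquad\|t'\|^2\le\gamma\,|x'\bullet z'|\le\gamma a.$$

The two mixed pairings give

$$x\bullet z'+x'\bullet z=a+x\bullet p'-(q')^Tv\ \ge\ a-\chi.$$

The left side equals $-\mathcal Nt\bullet t'-\mathcal N't'\bullet t$, which is at most $2\gamma\|t\|\|t'\|$. Thus

$$a\le\chi+2\gamma^2\sqrt{\chi a}\le\chi+2\gamma^4\chi+a/2,$$

and $a\le6\gamma^4\chi$. ∎

## 6 Conclusions and Future Work

The factor $\rho$ in Gu's bounds comes from the Schur complement procedure. For the AHO and NT directions it can be removed at every iterate. For the other TTT directions it can be replaced by a polynomial in a bound for $\kappa$, as long as the eigenvalues of the iterate are above round-off level. With sketching, and with $\kappa$ bounded where required, Algorithm 4.2 also exploits sparsity. On dense data it has lower order of cost than the Schur complement when $1\ll m\ll n$ or $n\ll m\ll n^2$, logarithms aside.

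Like those of [14], our results concern one step and not the convergence of the outer iteration. We have not optimized the polynomials or the constants, and we report no experiments. A practical code would choose $\eta$ adaptively and accelerate the inner iteration. It remains open whether the HKM directions can be computed with an error bound independent of $\kappa$ at this cost, and whether (1.4) can be attained deterministically.

## Appendix

### A Proof of Lemma 2.2 for E2

We use two known facts.

- A polynomial $f$ of degree at most two in independent random signs satisfies $(\mathbb E|f|^p)^{1/p}\le(p-1)(\mathbb Ef^2)^{1/2}$ for $p\ge2$ [27, Ch. 9].
- Consider a sum of independent positive semidefinite matrices of order $j$, each of norm at most $L$. Let its expectation have extreme eigenvalues $\mu_-\le\mu_+$. For $0\le s\le1$, the spectrum of the sum lies in $[(1-s)\mu_-,(1+s)\mu_+]$ except with probability at most $2j\exp(-s^2\mu_-/(3L))$ [33, Theorem 1.1].

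Let $T_1,\dots,T_j$ be an orthonormal basis of the subspace, and let $\psi=(u^TT_iv)_{i=1}^j$ for independent sign vectors $u$ and $v$. Then $\mathbb E\,\psi\psi^T=I$. Take $p\ge10$ and $L=e^2p^2(m+1)$.

By the first fact and Minkowski's inequality, $\|\psi\|^2$ has $L_{p/2}$ norm at most $p^2j$. Markov's inequality gives $\Pr(\|\psi\|^2>L)\le e^{-p}$. Let $\bar\psi=\psi$ if $\|\psi\|^2\le L$, and $\bar\psi=0$ otherwise. For a unit vector $a$, the Cauchy-Schwarz inequality and the first fact give

$$0\le1-\mathbb E(a^T\bar\psi)^2\le9e^{-p/2}<0.1.$$

Apply the second fact with $s=1/3$ to $k=\lceil30Lp\rceil$ independent copies of $\bar\psi\bar\psi^T$. Except with probability $(k+2j)e^{-p}$, no truncation occurs and the average has spectrum in $[0.6,4/3]\subset[9/16,25/16]$. Taking $p$ to be a large constant times $\ln(m+n)$ gives the stated probability, with $k=O(m\log^3(m+n))$. ∎

### B Proofs of the Lemmas in §4

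**Proof of Lemma 4.1.** The Cholesky factorizations succeed because of the shift. All matrices in Steps 1 and 2 have norm $O(1)$, and $\|\Gamma\|_2\le3$. For the computed $M$ and $\Gamma$, define exactly $M'=\Gamma-M$. Then

$$M=(U_3^\dagger)^TG_ZU_4^\dagger+O(\epsilon),\qquad M'=(U_3^\dagger)^TG_XU_4^\dagger+O(\epsilon).$$

Put $\bar X=(U_3^\dagger)^T(X+\eta I)U_3^\dagger$, define $\bar Z$ likewise, and put $\Pi=(U_4^\dagger)^T\Sigma_1U_4^\dagger\succeq0$. Step 1 gives

$$MM^T=\bar Z+O(\epsilon),\qquad M'(M')^T=\bar X+O(\epsilon),\qquad M^TM'=\Pi+O(\epsilon).\tag{B.1}$$

Since $\Gamma=(M+M')^T$,

$$\Gamma M=M^TM+\Pi+O(\epsilon),\qquad\Gamma M'=(M')^TM'+\Pi+O(\epsilon).$$

The matrices $M^TM$ and $MM^T$ have the same spectrum, and similarly for $M'$. So each of $\Gamma M$ and $\Gamma M'$ is within $O(\epsilon)$ of a symmetric matrix $\succeq\frac34\eta I$. Their sum is $\Gamma^2$. Hence $\Gamma^2\succeq\eta I$, and Step 3 is well defined.

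The lower triangles of $\Gamma F\Gamma$ and $\Gamma M$ agree up to $O(\epsilon)$. The first matrix is symmetric, and the second is symmetric up to $O(\epsilon)$. Therefore

$$\Gamma F\Gamma=\Gamma M+O(\epsilon),\qquad\Gamma(I-F)\Gamma=\Gamma M'+O(\epsilon).\tag{B.2}$$

Both left sides are $\succeq\frac12\eta I$. Thus $F$ and $I-F$ are $\succeq\frac1{18}\eta I$, and the computed eigenvalues of $F$ lie in $(0,1)$.

Let $E=F\Gamma-M$. By (B.2), $\Gamma E=O(\epsilon)$, and so $E=O(\epsilon h)$. We claim that also $E\Gamma=O(\epsilon)$. For $i\ge j$, Step 3 gives $E_{ij}=O(\epsilon)$. For $i<j$, the ordering of the singular values gives $|E_{ij}|\Gamma_{jj}\le\Gamma_{ii}|E_{ij}|=O(\epsilon)$. This proves the claim. Consequently

$$F\Gamma^2F-MM^T=E\Gamma F+F\Gamma E^T-EE^T=O(\epsilon)+O(\epsilon^2/\eta)=O(\epsilon).$$

Since $(I-F)\Gamma-M'=-E$, the same calculation applies to $I-F$. By (B.1),

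$$F\Gamma^2F=\bar Z+O(\epsilon),\qquad(I-F)\Gamma^2(I-F)=\bar X+O(\epsilon).\tag{B.3}$$

Every factor here has norm $O(1)$. We may therefore replace $F$ by $Y^\dagger\Phi(Y^\dagger)^T=F+O(\epsilon)$, and then replace $(Y^\dagger)^T\Gamma^2Y^\dagger$ by $S=Y^{-1}\Gamma^2Y^{-T}$, at the price of further errors $O(\epsilon)$. By (4.1),

$$DVD=(I-\Phi)S(I-\Phi),\qquad D^{-1}VD^{-1}=\Phi S\Phi.$$

So (B.3) becomes (4.2), with $Q^\dagger=U_3^\dagger Y^\dagger$.

Finally, the diagonal entries of $DVD$ and $D^{-1}VD^{-1}$ lie in $[\eta/2,2]$, and their ratios are $D_{ii}^4$. Hence $D_{ii}^{\pm2}\le2h$. ∎

**Proof of Lemma 4.2.** For the matrix $V$ in (4.1),

$$(Z^\dagger)^{-1}=Q^\dagger(T_0D)^T(T_0D)(Q^\dagger)^T.$$

The entries of $T_0D$ are available with relative error $O(\epsilon)$. This gives part 3, and with Lemma 4.1 it settles Case N.

In Cases T and A, (4.2) and the eigenvalue assumption give $X\preceq X^\dagger\preceq1.05X$ and $Z\preceq Z^\dagger\preceq1.05Z$. So $V$ has condition number at most $1.05\kappa_0$. Form $T_0^TT_0$ and compute its eigendecomposition. The result is exact for a matrix

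$$U^\dagger\Sigma^{-1}(U^\dagger)^T=V^{-1}+O(\epsilon)\|V^{-1}\|_2.$$

Its inverse lies between $(1-O(\epsilon))V$ and $(1+O(\epsilon))V$, where $\kappa_0$ has entered the hidden polynomial. Replace $V$ by this inverse. Then $X^\dagger$, $Z^\dagger$ and $(Z^\dagger)^{-1}$ change by factors $1\pm O(\epsilon)$ in the semidefinite order, so parts 1 and 3 hold.

The new condition number is at most $1.06\kappa_0$, which is less than $3/2$ in Case A. Admissibility follows from Lemma 2.1.

In Case T we apply $\mathcal N$ by (2.2). The $\nu_{ij}$ are evaluated without subtraction, so the error is $O(\epsilon)\|T\|$. In Case A, $\Delta$ is available with error $O(\epsilon)$. We apply (2.3) through the iteration $u\leftarrow T+\mathcal T_2T-\mathcal T_1u$, starting from zero. It contracts by a factor $2/7$, and each step commits an error $O(\epsilon)(\|T\|+\|u\|)$. After $\lceil\ln(1/\epsilon)\rceil$ steps the error is $O(\epsilon)\|T\|$. ∎

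**Proof of Lemma 4.3.** By Lemma 4.1 and (4.5),

$$\|\mathcal D^{\pm1}\|\le2h,\qquad\|R\|_2=O(h),\qquad\|R^{-1}\|_2\le2h,\qquad\|R^{-T}\mathcal{AD}\|=\|\mathcal{DA}^*R^{-1}\|\le2.\tag{B.4}$$

In particular, $\|R^{-T}\mathcal{AG}p\|\le2\gamma\|\mathcal Dp\|$. So $|r|_*$ and $\|\mathcal Dp\|+\|R^{-T}q\|$ agree up to a factor $1+2\gamma$.

(a) The first three bounds follow from (B.4) and this equivalence. If $\mathcal L\xi=(x,z,v)$, then

$$\|t\|^2\le\gamma\,t\bullet\mathcal Nt=-\gamma\,x\bullet z\le\gamma\|\mathcal L\xi\|^2.$$

(b) The bound on $|\mathcal Pr|$ follows from (4.3) and (B.4). If $\mathcal{KL}\xi=(p,q)$, then

$$\mathcal Dp=t+\mathcal{DA}^*v,\qquad R^{-T}q=-R^{-T}\mathcal{ADN}t+\eta R^{-T}v.$$

Both are $O(|\xi|)$ by (B.4).

Next, let $\widetilde M=R^{-T}(\mathcal{AGA}^*+\eta I)R^{-1}$. Admissibility and (4.5) give $\|\widetilde M\|_2\le4\gamma$ and $u^T\widetilde Mu\ge\|u\|^2/(4\gamma)$. In Cases N and T, $\widetilde M$ is symmetric, so $\|I-\omega\widetilde M\|_2\le1-\theta$. In Case A the same bound follows from

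$$\|I-\omega\widetilde M\|_2^2\le1-\frac{2\omega}{4\gamma}+\omega^2(4\gamma)^2=1-2\theta.$$

For $r=(p,q)$, substitution shows that $r-\mathcal{KLP}r=(0,q')$, where

$$R^{-T}q'=(I-\omega\widetilde M)\,R^{-T}(q+\mathcal{AG}p).$$

This proves the contraction. Hence $\mathcal{KLP}$ is invertible, and its inverse has norm at most $1/\theta$ in $|\cdot|_*$. The map $\mathcal{KL}$ is square, so $(\mathcal{KL})^{-1}=\mathcal P(\mathcal{KLP})^{-1}$. This gives the last bound.

(c) The vector $\mathcal{ND}p$ has norm $O(|r|_*)$ and is computed with error $O(\epsilon)|r|_*$. The vectors $p$ and $q$ have norm $O(h)|r|_*$. Thus $q+\mathcal{AG}p$ is computed with error $O(\epsilon h)|r|_*$, which $R^{-T}$ maps to $O(\epsilon/\eta)|r|_*$. Each triangular solve is exact for some $R+\delta R$ with $\|\delta R\,R^{-1}\|_2=O(\epsilon/\eta)$. Therefore

$$\|R(\widehat v-v)\|=O(\epsilon/\eta)|r|_*,\qquad\|\widehat v\|=O(h)|r|_*.$$

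Finally, $\widehat t=\mathcal D(p-\mathcal A^*\widehat v+e)$ with $e=O(\epsilon h)|r|_*$. By (B.4),

$$\|\widehat t-t\|\le2\|R(\widehat v-v)\|+2h\|e\|=O(\epsilon/\eta)|r|_*.$$

(d) The maps $\mathcal D^{\pm1}$ act entrywise, so their rounding errors can be moved to their arguments:

$$\widehat c=(\widehat x,\widehat z,v)=\big(-\mathcal D(\mathcal Nt+e_1),\ \mathcal D^{-1}(t+e_2),\ v\big),\qquad e_1,e_2=O(\epsilon)\|t\|.$$

This gives the first bound. The second follows from (B.4) and $\mathcal K(\widehat c-\mathcal L\xi)=(\mathcal D^{-1}e_2,\,-\mathcal{AD}e_1)$.

For the third, note that $\widehat x+\mathcal G\widehat z=\mathcal De$ with $e=\mathcal Ne_2-e_1$. Let $u=(\mathcal I+\mathcal G)^{-1}\mathcal De$. Then $(\widehat x-u,\widehat z-u,v)\in\mathbf L$. Taking the inner product of $(\mathcal I+\mathcal G)u=\mathcal De$ with $u$ gives

$$\|u\|^2\le\|\mathcal Du\|\,\|e\|-\|\mathcal Du\|^2/\gamma\le\gamma\|e\|^2/4.$$

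Hence $\mathrm{dist}(\widehat c,\mathbf L)=O(\epsilon)\|t\|$. ∎

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8:746–768, 1998.

[2] O. Balabanov, M. Melnichenko, and M. W. Mahoney. Stable matrix-free Q-less QR via preconditioning and randomization. arXiv:2610.16101, 2026.

[3] L. Beretta and C. Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.

[4] S. Chandrasekaran and M. Gu. Fast and stable algorithms for banded plus semiseparable systems of linear equations. *SIAM J. Matrix Anal. Appl.*, 25:373–384, 2003.

[5] H.-M. Chiu and R. Y. Zhang. Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming. arXiv:2407.14013, 2024.

[6] M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. In *Proc. 27th ACM-SIAM Symposium on Discrete Algorithms*, pages 278–287, 2016.

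[7] F. Cucker, J. Peña, and V. Roshchina. Solving second-order conic systems with variable precision. arXiv:1104.1352, 2011.

[8] A. Dehghani, J.-L. Goffin, and D. Orban. A primal-dual regularized interior-point method for semidefinite programming. *Optim. Methods Softw.*, 32:193–219, 2017.

[9] X. V. Doan, S. Kruk, and H. Wolkowicz. A robust algorithm for semidefinite programming. *Optim. Methods Softw.*, 27:667–693, 2012.

[10] E. N. Epperly, M. Meier, and Y. Nakatsukasa. Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers. arXiv:2406.03468, 2024.

[11] K. Fujisawa, M. Kojima, and K. Nakata. Exploiting sparsity in primal-dual interior-point methods for semidefinite programming. *Math. Program.*, 79:235–253, 1997.

[12] W. Govaerts. Stable solvers and block elimination for bordered systems. *SIAM J. Matrix Anal. Appl.*, 12:469–483, 1991.

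[13] A. Greenbaum. Estimating the attainable accuracy of recursively computed residual methods. *SIAM J. Matrix Anal. Appl.*, 18:535–551, 1997.

[14] M. Gu. On primal-dual interior point methods for semidefinite programming. Report 97-12, Department of Mathematics, UCLA, 1997. Our citations follow this report. See also Primal-dual interior-point methods for semidefinite programming in finite precision, *SIAM J. Optim.*, 10:462–502, 2000.

[15] B. Hashemi and Y. Nakatsukasa. Error bounds for the Sherman-Morrison formula and its modification with improved stability. arXiv:2609.12266, 2026.

[16] C. Helmberg, F. Rendl, R. J. Vanderbei, and H. Wolkowicz. An interior-point method for semidefinite programming. *SIAM J. Optim.*, 6:342–361, 1996.

[17] N. J. Higham. The symmetric Procrustes problem. *BIT*, 28:133–143, 1988.

[18] N. J. Higham. *Accuracy and Stability of Numerical Algorithms.* SIAM, second edition, 2002.

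[19] B. Iannazzo. The geometric mean of two matrices from a computational viewpoint. arXiv:1201.0101, 2012.

[20] M. Kočvara. Failure modes of interior-point SDP solvers on moment-SOS hierarchies. arXiv:2610.17261, 2026.

[21] M. Kojima, S. Shindoh, and S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.*, 7:86–125, 1997.

[22] M. Meier, Y. Nakatsukasa, A. Townsend, and M. Webb. Are sketch-and-precondition least squares solvers numerically stable? arXiv:2302.07202, 2023.

[23] R. D. C. Monteiro. Primal-dual path-following algorithms for semidefinite programming. *SIAM J. Optim.*, 7:663–678, 1997.

[24] R. D. C. Monteiro. Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. *SIAM J. Optim.*, 8:797–812, 1998.

[25] Yu. E. Nesterov and M. J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM J. Optim.*, 8:324–364, 1998.

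[26] M. Neuenhofen and S. Bellavia. Stable interior-point method for convex quadratic programming with strict error bounds. arXiv:1711.01418, 2017.

[27] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[28] V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *Proc. Natl. Acad. Sci. USA*, 105:13212–13217, 2008.

[29] Z. Song and R. Zhang. Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657, 2026.

[30] J. F. Sturm. Avoiding numerical cancellation in the interior point method for solving semidefinite programs. *Math. Program.*, 95:219–247, 2003.

[31] M. J. Todd, K. C. Toh, and R. H. Tütüncü. On the Nesterov-Todd direction in semidefinite programming. *SIAM J. Optim.*, 8:769–796, 1998.

[32] K. C. Toh. Solving large scale semidefinite programs via an iterative solver on the augmented systems. *SIAM J. Optim.*, 14:670–698, 2004.

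[33] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

[34] R. Xu and Y. Lu. Randomized iterative solver as iterative refinement: a simple fix towards backward stability. arXiv:2410.11115, 2024.

[35] A regularized inexact dual barrier method for sparse semidefinite programming with sketching-based preconditioning. Preprint, arXiv:2612.48171.
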